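# Polynomial-Time Fault Hiding under Unknown Multi-Mode Control Authority Degradation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an unknown multi-mode actuator fault can be hidden from the controller in polynomial time, although identifying it may take exponentially many samples. The fault is an $L$-Lipschitz map on the input box $[-1,1]^m$ that is affine on each of $N$ unknown convex sets and equals the identity elsewhere. We assume that distinct modes differ by at least $\epsilon$ in some coefficient, and that the effect of each input is measured with inverse-polynomial noise. The map must also either fix the boundary of the box or separate every saturated input from the inputs opposed to it. We construct a randomized reconfiguration block that reproduces any infinite sequence of admissible commands to within $\epsilon$, except on an expected $\mathrm{poly}(N,m,L/\epsilon)$ samples in total. It uses polynomial computation per sample and needs no persistent excitation. In contrast, identification can require on the order of $\lfloor 1/(5\epsilon)\rfloor^m$ samples. Fault hiding also becomes exponentially costly if continuity, convexity, or the boundary condition is dropped. As an application, we bound the trajectory deviation of a controlled heat equation for all time.

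## I. Introduction

A worn, miswired, or partly jammed actuator does not apply the input it is sent. *Fault hiding* places a reconfiguration block between the nominal controller and the actuator, so that the controller can remain in use [2]. If the fault is unknown, the block has to learn while the plant runs, and every sample spent on learning disturbs the trajectory.

El-Kebir *et al.* [1] describe such faults by a *control authority degradation map* (CDM) $P$ in the dynamics $\dot{\bar x}=f(\bar x)+g(\bar x)Pu$. They reconstruct CDMs with $N$ affine modes on unknown convex regions, given exact measurements and enough well-placed samples in every region. Their goal is to *viabilize* a command $v$, that is, to find $u$ with $Pu=v$. They leave disturbances and trajectory deviation bounds to later work.

Classical adaptive inverse control treats actuator nonlinearities with a prescribed parametrization [3]. For general model classes, Ho *et al.* [4] obtained finite mistake bounds. Without convexity of the consistent parameter sets, their bound involves a packing number, which is exponential in the number of parameters. Li [5] removed excitation requirements for single-input nonlinear regulators with invertible candidate models, with a regret bound that grows with the horizon.

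Computation is a separate obstacle. Fitting a piecewise affine model to given data is NP-hard [6]. Block and Simchowitz [7] predict such models online, using smoothed inputs and a fitting oracle. Goldberg and Marmolejo-Cossío [8] learn convex partitions efficiently when the dimension or the number of regions is constant. Entropy and halving arguments give horizon-free prediction bounds [9] and polynomial query bounds for search in succinctly described black boxes [10], but do not give efficient algorithms. For general Lipschitz maps, the underlying fixed-point problem needs exponentially many evaluations [11].

In this work, we solve the viabilization problem for continuous multi-mode CDMs with separated modes, under a boundary condition and inverse-polynomial noise. *The total number of disturbed samples and the computation per sample are both polynomial in the numbers of modes and inputs* (Theorem 1). We know of no earlier guarantee of this kind. It cannot be obtained by identifying $P$ first, since identification can take exponentially many samples (Theorem 2).

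The main new ingredient is a noise-tolerant, polynomial-time Borsuk–Ulam algorithm for black-box maps with few affine pieces (Proposition 1). It builds on piecewise linear path following [12], the nested spheres of Freund and Todd [13], and random perturbation in the spirit of [15]. Path following normally requires every piece along the path, and pieces thinner than the noise level cannot be observed. We show that a random path spends so little length in thin pieces that they can be skipped. To reuse what the search finds, we learn pairwise separators by cutting planes, as in [7], [16].

Our polynomials have large degree, and we have not optimized them. Commands that are not admissible are outside the scope of the result.

## II. Preliminaries

### A. Notation

The Euclidean or operator norm is $\|\cdot\|$, and $[a,b]$ is the segment from $a$ to $b$. We write $U=[-1,1]^m$ and $S=\partial[-1,1]^{m+1}$. Computation is counted in real arithmetic operations and Gaussian or uniform random draws. A parameter that is chosen *small* is an inverse polynomial in the problem data and in the reciprocals of the parameters chosen before it.

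A *selection* is a continuous map whose value at each point is given by one of finitely many distinct affine maps. Consider a selection on a $k$-dimensional cube. For each pair of its affine maps, fix a hyperplane containing the set on which the two agree. These hyperplanes and those bounding the cube are the *walls*. A point is *$h$-clear* if it is farther than $h$ from every wall.

On the ball of radius $h$ about an $h$-clear point, the affine maps take pairwise different values. By connectedness, the selection equals one of them on the whole ball. Hence $k+1$ evaluations with noise at most $\sigma$ determine each coefficient of that map to within $O(k\sigma/h)$, by finite differences. We call this *reading* the map at the point.

### B. Problem Formulation

Consider the degraded system
$$\dot{\bar x}=f(\bar x)+g(\bar x)Pu,\qquad u\in U, \tag{1}$$
on a Hilbert space, with $P:U\to\mathbb R^m$ unknown. As in [1], $f$ and $g$ are known and $g(\bar x)$ is injective, so $Pu=g(\bar x)^\dagger(\dot{\bar x}-f(\bar x))$ can be measured.

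At sample $t=1,2,\dots$, the block receives a command $v_t$, applies $u_t\in U$, and observes $y_t$ with
$$\|y_t-Pu_t\|\le\sigma .$$
Commands and noise may depend on the entire past, but not on future random draws of the block. Fix $\epsilon\in(0,1]$, and call sample $t$ *disturbed* if $\|Pu_t-v_t\|>\epsilon$. Let $M$ be the total number of disturbed samples over the infinite horizon.

**Problem 1 (Real-Time Viabilization).** Find a block for which $M$ and the computation per sample are polynomial in the number of modes and the number of inputs.

## III. Viabilization of Control Authority Degradation Maps

We use the multi-mode class of [1], restricted to continuous maps and with separation measured on the coefficients. The block knows $N\ge1$, $L\ge1$, and $\epsilon$.

**Assumption 1.** The map $P$ is $L$-Lipschitz. There are convex sets $U_1,\dots,U_N\subseteq U$ and affine maps $Q_1,\dots,Q_N$ such that $P=Q_i$ on $U_i$, and $P=Q_0:=I$ on the rest of $U$. Any two of $Q_0,\dots,Q_N$ differ by at least $\epsilon$ in some coefficient.

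The regions may be arbitrarily thin and need not meet face to face. The modes may be singular. We say that $b$ is *opposed* to $a\in\partial U$ if each $b_k$ lies between $0$ and $-a_k$.

**Assumption 2.** One of the following holds, and the block knows which.

i. $Pa=a$ for all $a\in\partial U$. In this case every $v\in U$ is called *admissible*.

ii. $\|Pa-Pb\|\ge\epsilon$ whenever $b$ is opposed to $a\in\partial U$. In this case $v$ is *admissible* if $[P0,v]$ is at distance at least $\epsilon$ from $P(\partial U)$.

*Remark 1.* Case i holds whenever the affected sets lie in the interior of $U$. Case ii is a quantitative form of the classical hypothesis in Borsuk's antipodal theorem, and involves no control direction. For small $\epsilon$, it holds for every continuous injective map. It also holds for deadzones and saturations that leave each channel some authority in both directions, followed by any invertible rewiring.

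We first express viabilization as the search for a zero of an odd map.

**Lemma 1.** *For every admissible $v$ there is an odd, $O(mL)$-Lipschitz selection $F:S\to\mathbb R^m$ of $O(mN^2)$ affine maps, which can be evaluated with two samples of $P$ and has the following property. If $(u,s)\in S$, $s\ge0$, and $\|F(u,s)\|<\epsilon$, then*
$$\|Pu-v\|\le2\sqrt m\,\|F(u,s)\| . \tag{2}$$
*Moreover, $v\in P(U)$.*

*Proof.* We define $F$ on $U\times[0,1]$ so that $F(\cdot,0)$ is odd and $F(u,1)=Pu-v$. We then extend it by oddness and restrict it to $S$. It suffices to check (2) for $u\in\partial U$.

In case i, let $F(u,s)=u-sv+s(Pu-u)$. For $u\in\partial U$ this equals $u-sv$. Some $|u_k|$ equals $1$, so $1-s\le\|F(u,s)\|$, and (2) follows.

In case ii, let $c_k(s)$ be $k-2ms$ clipped to $[0,1]$, and let $b_k(u,s)$ be $-u_k$ clipped to $[-c_k(s),c_k(s)]$. Then $b(u,0)=-u$, and $b(u,s)=0$ for $s\ge\frac12$. At most one $c_k(s)$ lies strictly between $0$ and $1$, so $b$ is a selection of $O(m)$ affine maps. With $\lambda(s)=\max\{0,2s-1\}$, set
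$$F(u,s)=Pu-(1-\lambda(s))\,Pb(u,s)-\lambda(s)v .$$
Let $u\in\partial U$. If $s\le\frac12$, then $\|F\|\ge\epsilon$ because $b$ is opposed to $u$. If $s\ge\frac12$, then $\|F\|\ge\epsilon$ by admissibility. So (2) holds vacuously.

By the Borsuk–Ulam theorem [14], a continuous odd map $S\to\mathbb R^m$ has a zero. Thus $v\in P(U)$ and $\|v-P0\|\le L\sqrt m$. The Lipschitz bound and the number of affine maps now follow from the formulas. ∎

For the next three results, $F:S\to\mathbb R^m$ is any odd selection of $K$ affine maps. Let $E$ be an $m\times(m+1)$ matrix with independent $\mathcal N(0,\gamma^2)$ entries, and put $\tilde F(z)=F(z)+Ez$. Define
$$S_k=\{z\in S: z_j=0\text{ for }j>k+1\},$$
$$Y_k=\{z\in S_k:\tilde F_j(z)=0\text{ for }j\le k\},\qquad Z_k=\{z\in S_k:\tilde F_j(z)=0\text{ for }j<k\}.$$
Thus $Y_0=\{\pm e_1\}$, and $Y_m$ is the zero set of $\tilde F$. Let $Z=Z_1\cup\dots\cup Z_m$. The following parity argument adapts [13].

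**Lemma 2.** *Almost surely, $Z$ contains a polygonal path from $e_1$ to a point of $Y_m$.*

*Proof.* Cut $S$ along the coordinate hyperplanes, and along every hyperplane on which some coordinate of two of the affine maps agrees. This gives a polyhedral complex in which each $S_k$ is a subcomplex and $F$ is affine on each face.

The affine hull of a face misses the origin, so every affine function on it is the restriction of a linear function. On this hull, $(\tilde F_1,\dots,\tilde F_j)$ is therefore an affine map whose coefficients have a density. Almost surely, it has no zero if the face has dimension less than $j$, and it has rank $j$ otherwise.

Take $j=k-1$. Then $Z_k$ avoids faces of dimension below $k-1$ and crosses $(k-1)$-faces transversally. Each such face of $S_k$ lies in exactly two $k$-faces, so $Z_k$ is a finite disjoint union of closed polygons. The odd function $z_{k+1}$ vanishes on $Z_k$ exactly at $Y_{k-1}$, and changes sign there. Taking $j=k$ shows that the odd function $\tilde F_k$ vanishes on $Z_k$ exactly at $Y_k$, and also changes sign there.

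Consider either function and a polygon $\Gamma$ of $Z_k$. If $\Gamma\ne-\Gamma$, the function has an even number of zeros on $\Gamma$, so $\Gamma\cup(-\Gamma)$ carries an even number of antipodal pairs of zeros. If $\Gamma=-\Gamma$, negation exchanges the two arcs joining a nonvanishing point to its antipode. Each arc has an odd number of zeros, so $\Gamma$ carries an odd number of pairs.

Let $C$ be the union of the components of $Z$ containing $e_1$ and $-e_1$. Then $C\cap Z_k$ is a symmetric union of polygons of $Z_k$, and the preceding count gives
$$\tfrac12|C\cap Y_k|\equiv\tfrac12|C\cap Y_{k-1}|\pmod 2 .$$
Since $|C\cap Y_0|=2$, the set $C$ meets $Y_m$. By symmetry, so does the component of $e_1$. ∎

We need to know that most of this path lies in pieces that sampling can find. For a measurable $C\subseteq\mathbb R^k$ and $r>0$, let $d_C(x)$ be the probability that a draw from $\mathcal N(x,r^2I)$ lies in $C$.

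**Lemma 3.** *(a) Let $\nu$ be a positive integrable function on $\mathbb R^k$ such that $\log\nu$ is quadratic and $-\operatorname{tr}\nabla^2\log\nu\le r^{-2}$. For $\alpha>0$, the set $D=\{x\in C:d_C(x)<\alpha\}$ satisfies*
$$\int_D\nu\le2\alpha\int_{\mathbb R^k}\nu .$$
*(b) If $\|x-x'\|\le r$, then $d_C(x')\ge d_C(x)^2/3$.*

*Proof.* (a) Let $G$ denote convolution with $\mathcal N(0,\frac12r^2I)$, and let $\psi=\mathbf 1_D\sqrt\nu$. The kernel of $G^2$ is symmetric, and $2\sqrt{\nu(x)\nu(y)}\le\nu(x)+\nu(y)$. Hence
$$\|G\psi\|_{L^2}^2=\langle\psi,G^2\psi\rangle\le\int_D\nu\,d_C\le\alpha\int_D\nu .$$
By Jensen's inequality, $G\sqrt\nu\ge\exp(\frac12G\log\nu)\ge e^{-1/8}\sqrt\nu$. Therefore
$$e^{-1/8}\int_D\nu\le\langle G\psi,\sqrt\nu\rangle\le\Big(\alpha\int_D\nu\Big)^{1/2}\Big(\int_{\mathbb R^k}\nu\Big)^{1/2},$$
which proves (a).

(b) The likelihood ratio of the two Gaussians has second moment $\exp(\|x-x'\|^2/r^2)\le3$. Apply the Cauchy–Schwarz inequality. ∎

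Neither convexity nor separation is needed in the next result.

**Proposition 1 (Black-Box Search).** *Let $F:S\to\mathbb R^m$ be an odd $\Lambda$-Lipschitz selection of $K$ unknown affine maps, with $\Lambda\ge1$. Let $\zeta,\beta\in(0,1)$. There is a randomized algorithm that, with probability at least $1-\beta$, returns $z\in S$ with $\|F(z)\|\le\zeta$. Its numbers of evaluations and operations are polynomial in $K,m,\Lambda,1/\zeta,1/\beta$. It tolerates adversarial evaluation noise that is inverse polynomial in the same quantities.*

*Proof.* Call the facets of the spheres $S_1,\dots,S_m$ *panels*. There are $m(m+3)$ of them. A panel of $S_k$ is obtained by fixing one coordinate at $\pm1$, and we identify it with $[-1,1]^k$.

A *piece* of a panel is an affine map $A$ that agrees with $F$ on an open subset of the panel. There are at most $K$ pieces. By continuity, the sets $C_A=\{x\in[-1,1]^k:F(x)=A(x)\}$ cover the panel.

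Replacing $F$ by $A$ in the equations of $Z_k$ gives a line
$$\ell_A=\{x\in\mathbb R^k:Bx+q+\xi=0\}.$$
Here $q$ is fixed, and $B$ is a fixed $(k-1)\times k$ matrix plus a submatrix of $E$. The vector $\xi\sim\mathcal N(0,\gamma^2I)$ comes from the column of $E$ belonging to the fixed coordinate, so it is independent of $B$. For $k=1$ there are no equations and $\ell_A=\mathbb R$. Every point of $Z$ lies in some $\ell_A\cap C_A$.

*Step 1: Properties of the perturbation.* Each of the following three events will fail with probability at most $\beta/5$.

First, choose $\gamma$ small so that $\|E\|\le\zeta/(4\sqrt{m+1})$. On this event, $\|B\|\le2\Lambda$ for all pieces.

Second, each row of $B$ lies within distance $\delta$ of the span of the other rows with probability at most $\delta/\gamma$. If no row does, the least singular value of $B$ is at least $\delta/\sqrt m$. So, for a small $\kappa$, all the matrices $B$ have least singular value at least $\kappa$.

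Third, choose $r$ small, with $r\le\zeta/(4\Lambda)$ and $4m\Lambda^2/\gamma^2+1\le r^{-2}$. Condition on a value of $B$ with $\|B\|\le2\Lambda$. Let $\varphi$ be the density of $\xi$, and put
$$\nu(x)=\sqrt{\det BB^{\mathsf T}}\;\varphi(Bx+q)\,e^{-\|x\|^2/(2m)} .$$
By the coarea formula, for every measurable $D$,
$$\int_D\nu=\mathbb E_\xi\int_{\ell_A\cap D}e^{-\|x\|^2/(2m)}\,ds ,$$
where $ds$ is arc length. In particular, $\int\nu\le\sqrt{2\pi m}$. The exponential factor is at least $e^{-1/2}$ on the panel, and $\nu$ satisfies the hypothesis of Lemma 3(a). Consequently,
$$\mathbb E_\xi\operatorname{length}\{x\in\ell_A\cap C_A:d_{C_A}(x)<\alpha\}\le9\alpha\sqrt m .$$

Call a point *thick* if it lies in some $\ell_A\cap C_A$ with $d_{C_A}(x)\ge\alpha$. Sum the last bound over all panels and pieces, and choose $\alpha$ small. By Markov's inequality, except with probability $\beta/5$ on the first event, the points of $Z$ that are not thick have total length less than $r/4$.

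*Step 2: The algorithm.* Draw $E$. Maintain a list of points of $S$, initially $\{e_1\}$, and a store of at most $K$ estimated pieces per panel. Process every listed point once, as follows.

1. For each panel, project the point onto the panel and draw $T$ Gaussian samples with covariance $r^2I$ about the projection.
2. At each sample lying at least $h$ inside the panel, read $F$ with step $h$. Store the estimate unless its coefficient vector is within $2\tau$ of one already stored for that panel.
3. For each newly stored estimate, form its line. Place a grid of spacing at most $r/4$ on the part of this line within distance $2\sqrt m$ of the panel's center. Add the projections of the grid points onto the panel to the list.

Finally, evaluate $F$ at all listed points and return the one with the smallest measured norm.

The length of the list is bounded by a polynomial that does not depend on $T$, $h$, or $\tau$. Choose $T$ polynomially large so that, except with probability $\beta/5$, every batch hits each set $C_A$ of its panel that has probability at least $\alpha^2/3$ under that batch's Gaussian. A sample lies within $h$ of a given wall with probability at most $h/r$. Choose $h$ small so that, except with probability $\beta/5$, no sample lies within $h$ of a wall.

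Choose $\tau$ small, and let the noise be small enough that each reading at an $h$-clear point has coefficient error at most $\tau$. Each piece then produces at most one stored estimate, and every piece that is read lies within $3\tau$ of a stored estimate.

Suppose $A$ is read and $x\in\ell_A\cap C_A$. The equations of the estimated line have residual at most $3\tau\sqrt{m+1}$ at $x$, and their least singular value is at least $\kappa/2$. For small $\tau$, the point $x$ is within $r/8$ of that line. Hence $x$ is within $r/4$ of a listed point.

*Step 3: Correctness.* Assume that all five events hold, and take a simple path from $e_1$ to some $y\in Y_m$ as in Lemma 2. Every subarc of length $r/4$ contains a thick point. So there is a chain $x_0=e_1,x_1,\dots,x_p$, with $x_1,\dots,x_p$ thick, in which consecutive distances and $\|x_p-y\|$ are at most $r/2$.

We show by induction that each $x_j$ is within $r/4$ of a listed point. This holds for $x_0$. Suppose $z$ is such a point for $x_{j-1}$, and let $A$ be a piece witnessing that $x_j$ is thick. The projection of $z$ onto the panel of $A$ is within $r$ of $x_j$. By Lemma 3(b), the Gaussian centered there gives $C_A$ probability at least $\alpha^2/3$. Therefore $A$ is read, and Step 2 completes the induction.

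Some listed point is thus within $r$ of $y$. At that point, $\|F\|\le\|Ey\|+\Lambda r\le\zeta/2$. For small noise, the returned point satisfies $\|F\|\le\zeta$. ∎

Proposition 1 viabilizes a single command, at the price of polynomially many disturbed samples. We now show that it has to be invoked only polynomially often, however the commands vary.

**Theorem 1 (Polynomial-Time Viabilization).** *There is an absolute constant $c$ with the following property. Let Assumptions 1–2 hold, put $n=2NmL/\epsilon$, and suppose $\sigma\le n^{-c}$. Then there is a randomized block such that, for every sequence of admissible commands,*
$$\Pr[M>jn^c]\le2^{-j}\quad(j=1,2,\dots),\qquad \mathbb E M\le2n^c .$$
*At each sample, the block performs at most $n^c$ operations and solves at most $2mN$ linear programs, each with $m$ variables and $O(N+m)$ constraints.*

*Proof.* Set
$$\eta=\frac{\epsilon}{15L\sqrt m},\qquad\rho=n^{-c_1},\qquad h=n^{-2c_1}.$$
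The constant $c_1$ is fixed in Step 4. In particular, it will ensure $2L\sqrt m\,\rho\le\eta$.

The regions have disjoint interiors, since the modes are distinct. For any two regions with nonempty interior, fix an affine function $w^*_{ij}=-w^*_{ji}$ with unit gradient that is nonnegative on $U_i$ and nonpositive on $U_j$. Add its zero set to the walls of $P$. There are then $O(N^2+m)$ walls. In this proof, *clear* means $h$-clear.

For $c$ large, a reading at a clear point returns an estimate $\hat Q_i$ of its mode with coefficient errors at most $\epsilon/5$ and
$$\|\hat Q_iu-Q_iu\|\le\eta/4\qquad(u\in U). \tag{3}$$
By separation, the block can tell whether this mode is the identity, a mode seen before, or a new mode. If $i\ge1$, the point lies in the interior of $U_i$, and $Q_i$ is $L$-Lipschitz.

*Step 1: The model.* The block stores an estimate $\hat Q_i$ for each discovered mode $i\ge1$. For each pair of these modes it stores an ellipsoid of affine functions in $\mathbb R^{m+1}$, initially the ball of radius $2\sqrt{m+1}$ about zero. Denote its center by $w_{ij}=-w_{ji}$.

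A *correction* consists of a clear point $x\in U_i$ and a discovered $j\ne i$ with $w_{ij}(x)\le0$. The block then keeps the half of the ellipsoid on which $w(x)\ge w_{ij}(x)$. A half-ellipsoid in $\mathbb R^d$ lies in an explicitly computable ellipsoid whose volume is at most $e^{-1/(2d+2)}$ times that of the original [17], and the block passes to this ellipsoid.

Since $w_{ij}^*(x)>h$, every cut retains the ball of radius $h/\sqrt{m+1}$ about $w^*_{ij}$. Each pair therefore admits only $O(m^2\log(2m/h))$ corrections.

For a discovered mode $i$, a coordinate $k$, and a sign $s=\pm1$, define the *patch*
$$W_{iks}=\{x\in U:\ s(\hat Q_ix-x)_k\ge\eta,\ \ w_{ij}(x)\ge0\text{ for all discovered }j\ne i\}.$$
It is a polytope. A patch becomes *active* when the block stores a *witness* for it, meaning a clear point $p\in U_i$ with $s(\hat Q_ip-p)_k\ge\eta$.

Discovering a mode, activating a patch, or making a correction counts as *progress*. Progress can occur fewer than $J$ times, for an explicit integer
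$$J=O\big(N^2m^2\log(2m/h)\big)=O(c_1n^3).$$

*Step 2: Normal operation.* Given $v$, the block looks for an active patch and an input $u$ such that
$$\|\hat Q_iu-v\|_\infty\le\eta,\qquad u+[-\rho,\rho]^m\subseteq W_{iks}. \tag{4}$$
This is one linear program per patch. If a solution exists, the block applies it. Otherwise it applies the projection of $v$ onto $U$.

If the measured error is at most $\epsilon/2$, the sample is not disturbed and the model is left unchanged. Otherwise
$$\|Pu-v\|>\epsilon/3, \tag{5}$$
and the block begins a *learning episode*. During the episode it keeps $v$ fixed and ignores incoming commands.

*Step 3: Learning episodes.* We describe the two cases, assuming for now that all points at which modes are read are clear.

*Case 1: $u$ came from (4).* Let $p$ be the witness of the patch. If $w_{ij}(p)\le0$ for some $j$, this is a correction and the episode ends. Otherwise $p\in W_{iks}$.

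Draw $x$ uniformly from $u+[-\rho,\rho]^m$. By (3)–(5),
$$\|Px-Q_ix\|\ge\epsilon/3-\sqrt m\,\eta-\eta/4-2L\sqrt m\,\rho>0,$$
so $x\notin U_i$. Let $q=\lceil8L\sqrt m/\eta\rceil$, and read the modes at
$$x_l=p+(l/q)(x-p),\qquad l=1,\dots,q.$$
These points lie in the convex set $W_{iks}$ and are spaced at most $\eta/(4L)$ apart. Let $x_l$ be the first whose mode $j$ differs from $i$.

The preceding point, with $x_0=p$, lies in $U_i$. Hence $\|Px_l-Q_ix_l\|\le\eta/2$. On the other hand, (3) and the definition of the patch give $\|Q_ix_l-x_l\|\ge3\eta/4$. Thus $Px_l\ne x_l$, and so $j\ne0$. Either $j$ is a new mode, or $w_{ji}(x_l)=-w_{ij}(x_l)\le0$ is a correction.

*Case 2: (4) had no solution.* Apply Proposition 1 to the map of Lemma 1, with $\zeta=\eta/(8\sqrt m)$ and $\beta=1/(4J)$. If the search succeeds, oddness and (2) give $u^*\in U$ with $\|Pu^*-v\|\le\eta/4$.

Draw $x$ uniformly from a cube of side $\eta/(4L\sqrt m)$ that lies in $U$ and contains $u^*$. Then $\|Px-v\|\le\eta/2$. Read the mode $i$ at $x$.

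We claim that $\|Px-x\|_\infty>3\eta$. Otherwise $\|x-v\|\le4\sqrt m\,\eta$. Since $u$ is the projection of $v$ onto $U$, it follows that $\|x-u\|\le4\sqrt m\,\eta$. But then
$$\|Pu-v\|\le4L\sqrt m\,\eta+\eta/2<\epsilon/3,$$
contradicting (5).

In particular, $i\ne0$. If $i$ is new, we have progress. If not, the claim and (3) allow the block to choose $k$ and $s$ with $s(\hat Q_ix-x)_k\ge5\eta/2$. If $W_{iks}$ is inactive, $x$ is a witness for it.

Suppose that the patch is already active. Suppose also that the cube $x+[-\rho,\rho]^m$ lies in $U$ and meets none of the hyperplanes $\{w_{ij}=0\}$. Throughout this cube,
$$s(\hat Q_ix'-x')_k\ge5\eta/2-\eta/2-2L\sqrt m\,\rho\ge\eta .$$
Moreover, $\|\hat Q_ix-v\|_\infty\le\eta$. Since $x$ does not solve (4), some $w_{ij}$ is negative at a point of the cube, and hence at $x$. This is a correction.

*Step 4: Probabilities.* A uniform point in a cube of side $a$ lies within $\delta$ of a given hyperplane with probability at most $2\sqrt m\,\delta/a$.

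In Case 1, each $x_l$ is uniform in a cube of side at least $2\rho/q$. Some $x_l$ fails to be clear with probability at most $n^{O(1)}h/\rho$. In Case 2, the point $x$ fails to be clear, or its cube leaves $U$ or meets a model hyperplane, with probability at most $n^{O(1)}\rho$.

Both bounds equal $n^{O(1)-c_1}$, where the $O(1)$ does not depend on $c_1$. Since $n\ge2$ and $J=O(c_1n^3)$, a large absolute constant $c_1$ makes them at most $1/(4J)$. Including a possible failure of the search, each episode fails with conditional probability at most $1/(2J)$, given that the earlier ones succeeded.

The block caps its storage and subroutines at the bounds above, and abandons any episode that cannot proceed as described. After $J$ episodes it erases its model and starts a new *run*. With probability at least $1/2$, none of the episodes in a run fails. Each then makes progress, so there are fewer than $J$ of them and the run never ends.

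Every disturbed sample either triggers an episode or belongs to one. Episodes have polynomial length, so for $c$ large each run contains at most $n^c$ disturbed samples. The probability that more than $j$ runs occur is at most $2^{-j}$. This proves both bounds on $M$. The operation count follows from Steps 1–3 and Proposition 1. ∎

*Remark 2.* The same block handles progressive faults. Suppose $P$ changes at $k$ unannounced fixed times, each map satisfies the assumptions with the same parameters and the same case of Assumption 2, and commands are admissible for the current map. After each change, the run in progress costs at most $n^c$ disturbed samples, and the later runs cost at most $2n^c$ in expectation. Hence $\mathbb EM\le3(k+1)n^c$.

Because $M$ does not grow with time, Theorem 1 gives a viability guarantee on the whole time axis. Let inputs and commands be held over sampling periods of length $T_s$. In the next result, $V$ may measure constraint violation or the distance to the nominal trajectory.

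**Corollary 1.** *Under the hypotheses of Theorem 1, suppose $V$ is absolutely continuous along the closed-loop solution of (1), with $V(0)=0$ and $\dot V\le-\omega V+\lambda\|Pu-v\|$ for constants $\omega,\lambda>0$. Then, with probability at least $1-2^{-j}$,*
$$\sup_{t\ge0}V(t)\le\lambda\big(\epsilon/\omega+2L\sqrt m\,T_s\,jn^c\big). \tag{6}$$

*Proof.* By Lemma 1, $v\in P(U)$, so $\|Pu-v\|\le2L\sqrt m$ at all times. Outside a set of times of measure $MT_s$, this error is at most $\epsilon$. Integrate the differential inequality. ∎

We finally show that Theorem 1 cannot be reached through identification, and that its three structural hypotheses are needed. The following bounds allow randomization, exact measurements, and unlimited computation.

**Theorem 2 (Exponential Lower Bounds).**

*(a) Let $\epsilon\le1/5$, $N=2m$, and $L=2$. Any procedure that approximates every CDM satisfying Assumptions 1 and 2.i uniformly to within $\epsilon$, with probability at least $2/3$, needs at least $\frac23\lfloor1/(5\epsilon)\rfloor^m-1$ samples.*

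*(b) Let $m\ge2$ and $\epsilon=1/40$. Drop any one of the following: continuity of $P$, convexity of the regions, or Assumption 2, with commands in the last case required only to lie in $P(U)$. Then every block has $\mathbb EM\ge2^m/3$ on some instance. These instances have $N\le2m$ and, when continuous, $L\le\max\{2,\sqrt m\}$.*

*Proof.* (a) Let $q=\lfloor1/(5\epsilon)\rfloor$, and divide $U$ into $q^m$ equal cubes. For each center $a$, put
$$P_au=u+\tfrac12\max\{0,\,1/q-\|u-a\|_\infty\}\,e_1 .$$
This map has $2m$ modes on pyramids and satisfies the assumptions. Any two such maps are at uniform distance $1/(2q)>2\epsilon$. A procedure observes only the identity until it samples the interior of the cube about $a$. For uniformly random $a$, its success probability with $T$ samples is therefore at most $(T+1)/q^m$.

(b) Let $\theta$ be uniform in $\{\pm1\}^m$.

*Without continuity*, take the constant command $v=e_1/2$. Let $P=0$ on $v+[-\frac18,\frac18]^m$, let $P=v$ on $\theta/2+[-\frac18,\frac18]^m$, and let $P=I$ elsewhere. Assumption 2.i holds. Every input outside the second cube gives a disturbed sample and an observation that does not depend on $\theta$. Finding that cube takes at least $(2^m-1)/2\ge2^m/3$ misses on average.

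*Without Assumption 2*, take $v=e_1/2$ and the two-mode map
$$Pu=\max\{0,\langle\theta,u\rangle-m+1\}\,e_1 .$$
It vanishes outside a corner of $U$, and the $2^m$ possible corners are disjoint. The same argument applies.

*Without convexity*, choose $\chi:\{\pm1\}^m\to\{0,1\}$ uniformly at random and let
$$Pu=u+\tfrac14\,\chi(\operatorname{sgn}u)\min_k|u_k|\;e_1 .$$
The added term is $\frac14$-Lipschitz, so Assumption 2.ii holds. There are at most $2m$ modes besides the identity, and they are separated. Issue each of the $2^m$ commands $\theta/2$ once. They are admissible, because $P0=0$ and $\|Pa\|_\infty\ge3/4$ on $\partial U$.

An undisturbed input for $\theta/2$ lies in the orthant $\theta$ and has $\min_k|u_k|\ge\frac14-\epsilon$. Since $\frac14(\frac14-\epsilon)>2\epsilon$, no input works for both values of $\chi(\theta)$.

Let $H$ be the number of orthants sampled before their own command is issued. Each of these costs a disturbed sample, so $M\ge H$. Every other command is disturbed with conditional probability at least $1/2$, so $2\mathbb EM\ge2^m-\mathbb EH$. Combining the two bounds gives $\mathbb EM\ge2^m/3$. ∎

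## IV. Application

Motivated by the electrosurgical example of [1], we consider a slab of tissue heated by $m$ sources,
$$\partial_t\vartheta=a\,\partial_\xi^2\vartheta+\sum_{k=1}^mq_k(\xi)(Pu)_k,\qquad\vartheta(t,0)=\vartheta(t,1)=0 .$$
Here $a>0$, the profiles $q_k\in L^2(0,1)$ are linearly independent, and inputs and temperatures are measured relative to an operating point. The CDM represents contact losses and cross-coupling between the sources, and is assumed to satisfy Assumptions 1–2.

Let $gw=\sum_kw_kq_k$, and let $\mathsf T$ be the heat semigroup, so that $\|\mathsf T(t)\|\le e^{-a\pi^2t}$. The sampled temperatures satisfy
$$\vartheta_{t+1}=\mathsf T(T_s)\vartheta_t+g_sPu_t,\qquad g_s=\int_0^{T_s}\mathsf T(t')g\,dt' .$$
The operator $\int_0^{T_s}\mathsf T(t')\,dt'$ multiplies every sine mode by a positive number, so $g_s$ is injective. The block can therefore use
$$y_t=g_s^\dagger\big(\vartheta_{t+1}-\mathsf T(T_s)\vartheta_t\big),$$
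which requires no velocity measurement. A temperature error of at most $\sigma_0$ in $L^2$ gives $\sigma\le2\|g_s^\dagger\|\sigma_0$. Faster sampling thus calls for proportionally better sensors.

Suppose this noise level meets the bound in Theorem 1 and the commands are admissible. Let $\vartheta^{\rm nom}$ be the response of the undegraded system to the same commands, from the same initial state. Corollary 1 applies to $V=\|\vartheta-\vartheta^{\rm nom}\|_{L^2}$, with $\omega=a\pi^2$ and $\lambda=\|g\|$. If the nominal trajectory keeps a distance greater than the right-hand side of (6) from an unsafe set, then with probability at least $1-2^{-j}$ the degraded trajectory never enters that set.

## V. Conclusion

We have shown that Lipschitz CDMs with separated affine modes on convex regions can be viabilized in polynomial time, under a boundary condition and inverse-polynomial measurement noise. For admissible commands, the expected number of disturbed samples is polynomial and independent of the horizon, whereas identification can require exponentially many samples. Continuity, convexity, and the boundary condition cannot be omitted. We do not know whether mode separation can be removed, or whether the dependence on $1/\epsilon$ can be made logarithmic.
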